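# The Price of Short Synthesis Filters: Length, Memory and Multipliers for Perfect Reconstruction from Generic Filter Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of perfect reconstruction (PR) by causal, complex, finite impulse response (FIR) synthesis filters. The analysis bank is generic and one-dimensional, with $C$ channels, subsampling factor $D<C$ and filter length $m\ge C$. We determine which combinations of synthesis length, memory and number of multipliers are feasible, up to additive constants that depend only on $C$. Memory and multipliers are each minimized over time-invariant implementations, and the lower bounds hold for every reconstruction delay. The shortest synthesis banks need about $CDm/\max(D,C-D)$ multipliers. Longer filters reduce this number to about $CDm/(C-1)$ and no further. For $m\ge D(C-D+1)$, we locate this minimum to within $C-2$ multipliers. When $2\le D\le C-2$ and $m$ is large, no synthesis bank minimizes two of the three costs at once.

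## I. Introduction

### A. Generic oversampled filter banks

A subsampled multi-channel system can be modeled by an analysis filter bank (FB) with $C$ channels and $D$-fold subsampling. Its filters are often set by the sensors, so it is natural to treat their taps as generic. If $C>D$, such a bank has infinitely many FIR inverses [1], and one must choose among them.

Sharif and Bresler [2] asked for the shortest inverse. For analysis length $m$ and $C\ge 2D$, they proved necessary and sufficient lengths that lie on either side of the *counting length*

$$m_v^{\rm C}=D\left\lceil \frac{m-D}{C-D}\right\rceil ,$$

which they conjectured to be the true minimum. Its sufficiency follows from the later work of Dopico and Van Dooren on generic polynomial matrices [3]. For a given bank, the shortest inverse can also be found by search [4].

### B. Costs other than length

Two of the reasons given in [2] for preferring short filters are cheap computation and a small parameter space for design or blind identification. Length measures both only when the taps are implemented directly. A long filter may be a cascade of a few lifting steps [5], and different filters may share delay elements [6]. A bound on length therefore leaves open how far these savings can be taken.

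### C. Present work

We address two questions for a generic analysis bank.

**[Q.1]** *Least cost:* How few multipliers, or free parameters, can an FIR PR synthesis bank have?

**[Q.2]** *Price of shortness:* Which combinations of length, memory and multipliers are feasible?

The closest earlier results come from systems theory. Forney [7] finds inverses of least memory, but their poles are uncontrolled, so they need not be FIR. Minimum-order functional observers pose a related problem for an individual system; see [8] for recent work. Rosenthal [9] determines the compensator degree needed to assign the characteristic polynomial of a generic plant. His theorem supplies the existence step in our sharpest answer to Q.1. It does not control the Jordan structure of the assigned poles, which is what governs filter length. We know of no earlier matching lower bound for Q.1, or answer to Q.2.

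We attach to each synthesis bank a *profile* $\mu_1\ge\dots\ge\mu_\tau\ge0$, where $\tau=\min(D,C-D)$. Up to bounded errors, all feasible costs come from the solutions of one inequality:

$$\sum_{i=1}^{\tau}(C-2i+1)\,\mu_i\ \ge\ C(m-D).$$

Several tools are classical: the vector-bundle view of linear systems [10], transcendence-degree bounds on complexity [11], Wronskian zero estimates [12], and the stability of canonical factorizations [13].

Section II defines the costs and the profile. Sections III and IV prove the sufficient and necessary conditions. Section V answers Q.1 and Q.2, Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notations and setup

The analysis filters $h_1,\dots,h_C$ are supported on $\{0,\dots,m-1\}$. The synthesis filters $v_1,\dots,v_C$ are causal and FIR. All taps are complex, and $m\ge C>D$ throughout. Put

$$n=m-D,\qquad p=C-D,\qquad \tau=\min(D,p),\qquad \alpha=n/D,\qquad x_+=\max(x,0).$$

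We write $w=z^{-1}$ and $u=1/w$. For an integer vector $\mathbf b$, the symbol $w^{\mathbf b}$ means $\operatorname{diag}(w^{b_j})$.

We call a bank *generic* if its $Cm$ taps are algebraically independent over $\mathbb Q$. This holds with probability one under any density. A constructible set of banks defined over $\mathbb Q$ contains a generic bank exactly when it is dense, and it then contains all generic banks.

### B. PR and its costs in the polyphase domain

For $0\le j<D$, define

$$A_{ij}(w)=\sum_l h_i[lD+j]\,w^l,\qquad R_{ji}(w)=\sum_l v_i[lD+j]\,w^l .$$

Column $j$ of $A$ has degree at most $a_j=\lceil (m-j)/D\rceil-1$. Each $a_j$ equals $\lfloor\alpha\rfloor$ or $\lceil\alpha\rceil$, and $\sum_j a_j=n$. After the rows of $R$ are reordered, PR with any given delay reads [6]

$$RA=w^{\mathbf d},\qquad d_j\ge0,\quad |d_j-d_k|\le1. \tag{1}$$

The case $RA=I$ is PR with delay $D-1$.

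An *implementation* of $R$ is a time-invariant flow graph at the subband rate, built from adders, subtractors, unit delays and constant multipliers. Feedback through delays is allowed. We consider three costs.

- The *degree* $K(R)$ is the largest degree of an entry of $R$. The synthesis length satisfies $DK<m_v\le D(K+1)$.
- The *memory* $\delta(R)$ is the least number of delays in an implementation. It equals the McMillan degree [6], which is the largest degree of a minor of $R$.
- The *multiplier count* $\kappa(R)$ is the least number of multipliers in an implementation.

The last two minima may be attained by different implementations of the same $R$.

A *minimal basis* [7] is a polynomial matrix that has full rank at every $w\in\mathbb C$ and whose matrix of leading column (or row) coefficients has full rank.

**Theorem 1** (Dopico and Van Dooren [3]). *A generic $A$ is a minimal basis with column degrees $a_j$. Its left kernel has a minimal basis whose row degrees $\nu_0,\dots,\nu_{p-1}$ sum to $n$ and differ by at most one.*

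### C. The profile of a synthesis bank

We use vector bundles on the projective $w$-line. A polynomial matrix with entry degrees at most $r_i+b_j$ is a map $\bigoplus\mathcal O(-b_j)\to\bigoplus\mathcal O(r_i)$. Every bundle splits into line bundles. We have $h^0(\mathcal O(k))=(k+1)_+$ and $h^0-h^1=\text{rank}+\text{degree}$.

A torsion sheaf supported on $\{0,\infty\}$ has, at each of these points, the form $\bigoplus_i\mathbb C[\xi]/(\xi^{e_i})$. Here $\xi$ is $w$ or $u$, and $e_1\ge e_2\ge\cdots$ are its *exponents*. Its *layers* at that point are

$$t_c=\#\{i:e_i\ge c\}=\dim\frac{\ker\xi^c}{\ker\xi^{c-1}}=\dim\frac{\operatorname{im}\xi^{c-1}}{\operatorname{im}\xi^{c}},\qquad c\ge1 .$$

Exponents and layers cannot increase on passing to a submodule or a quotient. The *profile* of the sheaf is the sum $\mu=\mu^0+\mu^\infty$ of its two exponent vectors.

A generic $A$ embeds $\mathcal A=\bigoplus\mathcal O(-a_j)$ as a subbundle of $\mathcal O^C$. Let $R$ satisfy (1). Its right kernel defines a subbundle

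$$\mathcal W=\bigoplus_{l=1}^p\mathcal O(-\varepsilon_l)\subset\mathcal O^C,\qquad r=\sum_l\varepsilon_l .$$

By (1), $\mathcal A$ and $\mathcal W$ are complementary away from $0$ and $\infty$.

**Definition.** The *profile of $R$* is the profile of $T=\mathcal O^C/(\mathcal A\oplus\mathcal W)$.

Since $T$ is a quotient of bundles of ranks $D$ and $p$, we have $\mu_i=0$ for $i>\tau$. Put

$$|\mu|=\sum_{i=1}^\tau\mu_i,\qquad \Lambda(\mu)=\sum_{i=1}^\tau(C-2i+1)\mu_i .$$

The weights in $\Lambda$ are positive and sum to $Dp$. With sums taken over all layers $t$ at both points,

$$|\mu|=\sum t=n+r,\qquad \Lambda(\mu)=\sum t(C-t). \tag{2}$$

Let $\mathfrak o=\mathbb C[[u]]$. The *pole orders* of a rational matrix with $D$ rows are the exponents of the $\mathfrak o$-module generated by its columns modulo $\mathfrak o^D$. They are determined by the degrees of its minors. The next lemma is proved in the Appendix.

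**Lemma 1.** *Let $A$ be generic, and let $R$ satisfy (1) and have profile $\mu$.*

*(a) We have $K(R)\ge\mu_1-\alpha-2$ and $\delta(R)\ge\sum_i(\mu_i-\alpha)_+-2\tau$.*

*(b) If $RA=I$, then $\mu$ lists the pole orders of $w^{\mathbf a}R$. Moreover, $K(R)\le\mu_1-\alpha+1$ and $\delta(R)\le\sum_i(\mu_i-\alpha)_++\tau$.*

## III. Cost of PR Synthesis: Generic Sufficient Condition

### A. Statement of the result

**Proposition 1 (sufficient profile).** *Let $\mu_1\ge\dots\ge\mu_\tau\ge0$ be integers with*

$$\Lambda(\mu)\ge Cn+\tfrac12Dp(Dp-1). \tag{3}$$

*Then every generic analysis bank has a complex FIR synthesis bank with $RA=I$ and*

$$K(R)\le\mu_1-\alpha+1,\qquad \delta(R)\le\sum_i(\mu_i-\alpha)_++\tau,$$

$$\kappa(R)\le D|\mu|+\Lambda(\mu)-Cn+CD .$$

### B. Proof of the sufficient-profile proposition

We first reduce inversion to a problem of matching coefficients. For a $D\times p$ Laurent polynomial matrix $F$, put

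$$Z(F)=\begin{bmatrix}w^{-\mathbf a}&w^{-\mathbf a}F\\0&w^{\boldsymbol\nu}\end{bmatrix}.$$

We say that $F$ *represents* $A$ if there are matrices $B\in GL_C(\mathbb C[w])$ and $V\in GL_C(\mathbb C[u])$ with

$$BA=\begin{bmatrix}I\\0\end{bmatrix},\qquad BV=Z(F).$$

The *data* of $F$ are the coefficients of $w^k$ in $F_{jl}$ for $1\le k<a_j+\nu_l$. The following lemma is proved in the Appendix.

**Lemma 2.** *A generic $A$ is represented by some $F$. If $F'$ is obtained by a sufficiently small change in the data of $F$, then $F'$ represents a length-$m$ bank $A'$, and $A'\to A$ as $F'\to F$.*

The main step shows that almost all data can be matched with prescribed pole orders.

**Lemma 3.** *Assume (3). As $x_i\in\mathbb C[u]^D$ and $y_i\in\mathbb C[u]^p$ vary, the data of*

$$G=\sum_{i=1}^\tau u^{-\mu_i}\,x_i(u)\,y_i(u)^{\mathrm T} \tag{4}$$

*fill a dense subset of the data space.*

*Proof.* The data are polynomial functions of the coefficients of $x_i,y_i$ modulo $u^{\mu_i}$. It suffices to find one point at which the differential is onto.

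Let $\zeta$ and $\eta$ be primitive roots of unity of orders $D$ and $p$. For $1\le i\le D$ and $1\le k\le p$, set

$$x_i=(\zeta^{ij}e^{ju})_{j=0}^{D-1},\qquad y_k=(\eta^{kl}e^{Dlu})_{l=0}^{p-1}.$$

We take the differential at the truncations of the first $\tau$ vectors of each family.

A linear functional on the data is the coefficient of $u^{-1}$ in $\sum_{j,l}\Phi_{jl}(u)G_{jl}$, where the $\Phi_{jl}$ are polynomials with

$$\deg\Phi_{jl}\le a_j+\nu_l-2<\frac nD+\frac np=\frac{Cn}{Dp}. \tag{5}$$

If this functional annihilates the image of the differential, then

$$\Phi y_i\equiv0,\qquad x_i^{\mathrm T}\Phi\equiv0\pmod{u^{\mu_i}},\qquad 1\le i\le\tau. \tag{6}$$

Suppose that $\Phi\ne0$. Let $S$ index its nonzero entries, and let $N=|S|$. The functions $\Phi_{jl}(u)e^{(j+Dl)u}$, for $(j,l)\in S$, have distinct exponential factors. They therefore span a space $E$ of dimension $N$. By (5), their Wronskian is an exponential times a nonzero polynomial of degree less than $NCn/(Dp)$.

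Let $E_c\subset E$ consist of the functions vanishing to order at least $c$ at $u=0$. Put $t_c=\#\{i:\mu_i\ge c\}$. By (6), $E_c$ contains

$$x_i^{\mathrm T}\Phi y_k=\sum_{j,l}\zeta^{ij}\eta^{kl}\,\Phi_{jl}(u)e^{(j+Dl)u}$$

for each of the $t_c(C-t_c)$ pairs with $\min(i,k)\le t_c$.

The vectors $(\zeta^{ij}\eta^{kl})_{j,l}$ for these pairs are orthogonal and have entries of modulus one. Hence the orthogonal projector $\Pi$ onto their span has constant diagonal $t_c(C-t_c)/(Dp)$. The eigenvalues of its principal submatrix $\Pi_{SS}$ lie in $[0,1]$, so

$$\dim E_c\ge\operatorname{rank}\Pi_{SS}\ge\operatorname{tr}\Pi_{SS}=\frac{N\,t_c(C-t_c)}{Dp}.$$

In a basis of $E$ adapted to the subspaces $E_c$, the vanishing orders sum to $\sum_{c\ge1}\dim E_c\ge N\Lambda(\mu)/(Dp)$. The Wronskian thus vanishes to order at least $N\Lambda(\mu)/(Dp)-N(N-1)/2$. Comparing this with the degree of its polynomial factor gives

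$$\Lambda(\mu)<Cn+\tfrac12Dp(N-1).$$

Since $N\le Dp$, this contradicts (3). ∎

The last ingredient is a lifting factorization, given in the Appendix.

**Lemma 4.** *Let $A$ be generic, let $RA=I$, and let $R$ have profile $\mu$ and layers $t$. Then*

$$\kappa(R)\le\sum t(D-t)+C(r+D)=D|\mu|+\Lambda(\mu)-Cn+CD .$$

We now prove Proposition 1. Let $\mathcal S$ be the set of length-$m$ banks having a polynomial left inverse $R$ for which the pole orders of $w^{\mathbf a}R$ are at most $\mu$, entry by entry. Such an $R$ has bounded degree, so $\mathcal S$ is constructible and defined over $\mathbb Q$.

Take a generic $A$, represented by $F$. By Lemmas 2 and 3, there are banks $A'$ arbitrarily close to $A$, represented by matrices $F'$ that have the same data as some $G$ of the form (4). Let $B',V'$ be the corresponding factors. For any $D\times p$ polynomial matrix $\Theta$, the matrix $R=[\,I\ \ \Theta\,]B'$ satisfies

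$$RA'=I,\qquad w^{\mathbf a}RV'=[\,I\quad F'+w^{\mathbf a}\Theta w^{\boldsymbol\nu}\,].$$

In entry $(j,l)$ of the second block, $\Theta$ controls every coefficient of $w^k$ with $k\ge a_j+\nu_l$. We can therefore make that block equal to $G$ modulo $\mathfrak o$.

Modulo $\mathfrak o^D$, the columns then lie in the module generated by the vectors $u^{-\mu_i}x_i$. This module is a quotient of $\bigoplus\mathfrak o/(u^{\mu_i})$. As $V'$ is invertible over $\mathfrak o$, it follows that $A'\in\mathcal S$.

Thus $\mathcal S$ is dense and contains every generic bank. The bounds in Lemmas 1(b) and 4 are nondecreasing in each entry of the profile, which proves the proposition. ∎

## IV. Cost of PR Synthesis: Generic Necessary Condition

### A. Statement of the result

**Proposition 2 (necessary profile).** *Let $R$ be a causal FIR synthesis bank achieving PR, with any delay, for a generic analysis bank. Then there are real numbers $\tilde\mu_1\ge\dots\ge\tilde\mu_\tau\ge0$ with $\Lambda(\tilde\mu)\ge Cn-C^2/4$ and*

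$$K(R)\ge\tilde\mu_1-\alpha-2,\qquad \delta(R)\ge\sum_i(\tilde\mu_i-\alpha)_+-2\tau,\qquad \kappa(R)\ge D|\tilde\mu|+D^2 .$$

The difficulty is that a kernel vector of very high degree need not cost proportionally many multipliers. We therefore obtain $\tilde\mu$ by shrinking the profile of $R$.

### B. Proof of the necessary-profile proposition

Let $\sigma$ be the number of indices with $\varepsilon_l>m/D$. Let $\mathcal W'$ be the sum of the other $p-\sigma$ summands of $\mathcal W$, and let $-r'$ be its degree. Put $\tilde r=r'+\sigma m/D$. Then

$$r'\le\tilde r\le r,\qquad \tilde r\le pm/D. \tag{7}$$

*Counting multipliers.* The coefficients of $R$ lie in the field $\mathbb F$ generated over $\mathbb Q$ by the multipliers of any implementation. The length-$m$ banks satisfying (1) for this $R$ form an affine space defined over $\mathbb F$. Its dimension is

$$h^0(\mathcal A^\vee\otimes\mathcal W)=\sum_{j,l}(a_j+1-\varepsilon_l)_+=(p-\sigma)m-Dr'. \tag{8}$$

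Only the summands of $\mathcal W'$ contribute to this sum. The affine space contains $A$, whose taps have transcendence degree $Cm$. Hence $Cm\le\kappa(R)+(p-\sigma)m-Dr'$, that is,

$$\kappa(R)\ge D(m+\tilde r). \tag{9}$$

*A smaller torsion sheaf.* Let $T'$ be the torsion part of $\mathcal M=\mathcal O^C/(\mathcal A\oplus\mathcal W')$. The kernel of $\mathcal M\to T$ is the bundle $\mathcal W/\mathcal W'$, so $T'$ embeds in $T$. The quotient $T/T'$ is an image of the rank-$\sigma$ bundle $\mathcal M/T'$, so it is locally generated by $\sigma$ elements. Corresponding layers of $T'$ and $T$ therefore satisfy

$$t'\le t\le t'+\sigma . \tag{10}$$

Let $\mu'$ be the profile of $T'$. The bundle $\mathcal M/T'$ is a quotient of $\mathcal O^C$, so its degree $n+r'-|\mu'|$ is nonnegative.

**Lemma 5.** *For generic $A$,*

$$\sum t'(t'+\sigma)\le Cr'+(D+\sigma)(p-\sigma).$$

*Proof.* Let $\mathcal G=\mathcal O^C/\mathcal W'$. It has rank $g=D+\sigma$ and degree $r'$. Put $e=h^1(\operatorname{End}\mathcal G)$. Let $\bar{\mathcal A}$ be the saturation of $\mathcal A$ in $\mathcal G$, so that $\bar{\mathcal A}/\mathcal A=T'$.

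Fix the splitting types of $\mathcal W'$ and $\mathcal G$, and the exponents of $T'$ at both points. Every bank admitting these discrete data arises from the following four choices.

1. Choose a surjection $\pi:\mathcal O^C\to\mathcal G$ whose kernel has the given type. This takes at most $Ch^0(\mathcal G)=C(r'+g)$ parameters.

2. Choose $\bar{\mathcal A}\supset\mathcal A$ with quotient of the given type. Filter this quotient by the kernels of $\xi^c$. Each step selects a $t'$-dimensional subspace of a $D$-dimensional fiber, so the choice takes at most $\sum t'(D-t')$ parameters.

3. Choose a subbundle embedding $\varphi:\bar{\mathcal A}\to\mathcal G$. If one exists, then $\operatorname{End}\mathcal G$ surjects onto $\bar{\mathcal A}^\vee\otimes\mathcal G$, so $h^1(\bar{\mathcal A}^\vee\otimes\mathcal G)\le e$. By Riemann–Roch, the choice takes at most $gm+Dr'-g\sum t'+e$ parameters.

4. Choose $A$ with $\pi A=\varphi|_{\mathcal A}$. As in (8), this takes at most $(p-\sigma)m-Dr'$ parameters.

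The group $\operatorname{Aut}\mathcal G$ has dimension $g^2+e$. It acts freely on the pairs $(\pi,\varphi)$ and leaves $A$ unchanged. Adding the four counts and subtracting $g^2+e$, we find that the banks so obtained form a set of dimension at most

$$Cm+Cr'+g(C-g)-\sum t'(t'+\sigma).$$

This set is constructible, is defined over $\mathbb Q$, and contains a generic bank. Its dimension is therefore $Cm$, which gives the inequality. ∎

*Shrinking the profile.* Let $\mu$ be the profile of $R$. We have $|\mu'|\le n+\tilde r\le|\mu|$. Choose $\theta\in[0,1]$ so that

$$\tilde\mu=(1-\theta)\mu'+\theta\mu\qquad\text{satisfies}\qquad|\tilde\mu|=n+\tilde r .$$

Since $\tilde\mu\le\mu$, Lemma 1(a) gives the bounds on $K$ and $\delta$. Inequality (9) gives the bound on $\kappa$.

It remains to bound $\Lambda(\tilde\mu)$. Each pair of corresponding layers satisfies

$$(1-\theta)t'^2+\theta t^2\le t'(t'+\sigma)+\sigma\big((1-\theta)t'+\theta t\big).$$

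Indeed, both sides are affine in $\theta$. The case $\theta=0$ is clear. The case $\theta=1$ reads $(t-t')(t+t')\le\sigma(t+t')$, which follows from (10).

Summing over the layers and applying Lemma 5, we obtain

$$\begin{aligned}
\Lambda(\tilde\mu)&=C|\tilde\mu|-\sum\big((1-\theta)t'^2+\theta t^2\big)\\
&\ge(C-\sigma)(n+\tilde r)-Cr'-C^2/4\\
&=Cn+\sigma\,(Cm/D-n-\tilde r)-C^2/4 .
\end{aligned}$$

The last parenthesis is nonnegative by (7), because $Cm/D=m+pm/D$. ∎

## V. Tightness and Closed-form Trade-offs

**Definition.** The *cost region* $\mathcal R$ consists of the triples $(K,\delta,\kappa)$ for which there are real numbers $\mu_1\ge\dots\ge\mu_\tau\ge0$ with

$$\Lambda(\mu)\ge Cn,\qquad K\ge\mu_1-\alpha,\qquad\delta\ge\sum_i(\mu_i-\alpha)_+,\qquad\kappa\ge D|\mu| .$$

This region is $n$ times a polyhedron that depends only on $C$ and $D$. It answers Q.2 with a gap that does not grow with $m$.

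**Proposition 3 (cost region).** *Let $m\ge C>D$, and let the analysis bank be generic.*

*(a) The costs of every causal FIR PR synthesis bank, each increased by $C^2$, form a point of $\mathcal R$.*

*(b) For every point of $\mathcal R$, there is a complex FIR PR synthesis bank with delay $D-1$ whose costs exceed the corresponding coordinates by at most $C^4$.*

*Proof.* For (a), add $C/2$ to $\tilde\mu_1$ in Proposition 2. This raises $\Lambda$ by $C(C-1)/2\ge C^2/4$. The three resulting errors are at most $2+C/2$, $2\tau+C/2$ and $DC/2$.

For (b), scale $\mu$ down until $\Lambda(\mu)=Cn$. Apply Proposition 1 to the integers $\lceil\mu_i+(Dp-1)/2\rceil$. They satisfy (3) because the weights sum to $Dp$. With $b=(Dp+1)/2$, the three errors are at most $b+1$, $\tau(b+1)$ and $2Dpb+CD$. Each is at most $C^4$, since $Dp\le C^2/4$. ∎

**Corollary 1.** *The least value of $K$ in $\mathcal R$ is $n/p$. As functions of $K\ge n/p$, the least $\kappa$ and the least $\delta$ in $\mathcal R$ are piecewise linear, with respective vertices*

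$$(K,\kappa)=\left(\frac{Cn}{t(C-t)}-\frac nD,\ \frac{CDn}{C-t}\right),\qquad (K,\delta)=\left(\frac{Dn}{t(C-t)},\ \frac{Dn}{C-t}\right),$$

*for $t=\tau,\dots,1$. Both are constant beyond the vertex $t=1$.*

*Proof.* The degree constraint is $\mu_i\le K+\alpha$. It is compatible with $\Lambda(\mu)\ge Cn$ exactly when $Dp(K+\alpha)\ge Cn$, that is, when $K\ge n/p$.

The weights in $\Lambda$ decrease with $i$. Hence $|\mu|$ is minimized by raising $\mu_1,\mu_2,\dots$ in turn to $K+\alpha$, until $\Lambda=Cn$. A vertex occurs when exactly $t$ entries are full.

For memory, the first $\alpha$ units of each entry are free and together contribute $pn$ to $\Lambda$. The remaining $Dn$ is filled in the same order. ∎

The corollary has three consequences, each up to the additive constants in Proposition 3.

- *For $C\ge2D$, the direct form is optimal at the counting length.* Its $Cm_v^{\rm C}\approx CDn/p$ multipliers match the vertex $t=\tau$.

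- *Longer filters save a factor of $(C-1)/(C-\tau)$, and no more.* This holds for multipliers and for memory. The factor is always below two, and equals $2-1/D$ at two-fold oversampling.

- *For $\tau\ge2$, no two costs can be minimized together.* For the pairs involving length, this follows from the previous point. The least $\kappa$ forces $\mu=(Cn/(C-1),0,\dots,0)$, whose memory exceeds the minimum by $n(D-1)(p-1)/(D(C-1))$.

For Q.1, the constants can be sharpened with the following result.

**Theorem 2** (Rosenthal [9]; see [14, Sec. 2.3]). *Let $r\ge0$ satisfy $n\le(C-1)r+Dp$, and let $A$ be generic. Then every nonzero polynomial of degree at most $n+r$ equals $\det[A\ \ W]$ for some complex $C\times p$ polynomial matrix $W$ whose maximal minors have degree at most $r$.*

This is the surjectivity of the pole placement map on the compactified space of compensators. After a constant row operation, $A$ is a coprime fraction for a generic strictly proper plant of degree $n$.

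**Proposition 4 (fewest multipliers).** *Let $m\ge D(C-D+1)$, and put $r^*=\lceil(n-Dp)/(C-1)\rceil$. For a generic analysis bank, let $\kappa^*$ be the least multiplier count over all complex causal FIR PR synthesis banks, of any length and delay. Then*

$$0\le\kappa^*-D(m+r^*)\le(C-1)r^*+Dp-n\le C-2 .$$

*Proof.* Use the notation of Section IV. If $\sigma=0$, Lemma 5 gives

$$n+r=\sum t\le\sum t^2\le Cr+Dp,$$

so $\tilde r=r\ge r^*$. If $\sigma\ge1$, then $\tilde r\ge m/D\ge n/(C-1)\ge r^*$, where the last step uses $Dp\ge C-1$. In both cases, (9) gives the lower bound.

For the upper bound, apply Theorem 2 with $r=r^*$ and the polynomial $1$. Let $R$ consist of the first $D$ rows of $[A\ \ W]^{-1}$. Then $RA=I$, and the kernel degrees of $R$ sum to at most $r^*$. Lemma 4 gives

$$\kappa(R)\le(D-1)(n+r^*)+C(r^*+D),$$

which is the stated bound. ∎

The proof of (9) uses only the transcendence degree of the coefficients of $R$. So $D(m+r^*)$ is also a lower bound on the number of parameters in any family of FIR synthesis banks, parametrized rationally over $\mathbb Q$, that contains a PR inverse of a generic bank.

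## VI. Numerical Examples

The figures in this section are evaluations of the formulas above.

Take $C=6$, $D=3$ and $m=30$, one of the settings simulated in [2]. The counting length is $27$, so the direct form has $162$ coefficients. Here $r^*=4$, and Proposition 4 gives

$$102\le\kappa^*\le104 .$$

For $C=8$ and $D=4$, the table lists the leading terms of the costs at the vertices in Corollary 1, divided by $n$.

| Design | Length | Memory | Multipliers |
|---|---|---|---|
| Shortest ($t=4$) | 1 | 1 | 8 |
| Fewest multipliers, $t=3$ | 17/15 | 17/20 | 32/5 |
| Fewest multipliers, $t=2$ | 5/3 | 5/6 | 16/3 |
| Fewest multipliers, $t=1$ | 25/7 | 25/28 | 32/7 |
| Least memory, $t=3$ | 16/15 | 4/5 | 36/5 |
| Least memory, $t=2$ | 4/3 | 2/3 | 20/3 |
| Least memory, $t=1$ | 16/7 | 4/7 | 44/7 |

For long analysis filters, about 7% of extra length saves 20% of the memory, and about 13% of extra length saves 20% of the multipliers.

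## VII. Summary and Conclusions

For generic oversampled FIR analysis banks, we determined the joint trade-off among synthesis length, memory and multipliers, up to constants independent of the analysis length. The counting length of [2] lies at one end of this trade-off. Moving away from it reduces either of the other costs by an asymptotic factor of up to $(C-1)/\max(D,C-D)$, and no choice of reconstruction delay or time-invariant structure does better.

The lower bounds also apply to almost every real analysis bank. The constructions, however, may require complex coefficients, and we have not controlled their noise gain. The corresponding region for real, well-conditioned synthesis banks is not determined here.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

Write $\mathcal O^C/\mathcal W=\bigoplus\mathcal O(r_i)$, and let $P$ be the matrix of the quotient map. It has a polynomial right inverse, so $R=SP$ for a polynomial matrix $S$. Put $U=PA$. Then $SU=w^{\mathbf d}$, and $T$ is the cokernel of $U$. Since $U^{-1}=w^{-\mathbf d}S$, we have $\mu_i^0\le\max_j d_j$.

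At infinity, $\hat P=w^{-\mathbf r}P$ is surjective over $\mathfrak o$, and $\hat U=w^{-\mathbf r}Uw^{-\mathbf a}$ has Smith exponents $\mu^\infty$. Moreover,

$$R=w^{\mathbf d-\mathbf a}\,\hat U^{-1}\hat P .$$

The matrix $\hat U^{-1}\hat P$ has pole orders $\mu^\infty$. The largest degree of its $k\times k$ minors is $\mu_1^\infty+\dots+\mu_k^\infty$.

For all $i$ and $j$ we have $d_j-a_j\ge\mu_i^0-\alpha-2$. Hence some $k\times k$ minor of $R$ has degree at least $\sum_{i\le k}(\mu_i-\alpha-2)$. Taking $k=1$ and $k=\#\{i:\mu_i>\alpha\}$ proves (a).

If $\mathbf d=0$, then $\mu^0=0$ and $w^{\mathbf a}R=\hat U^{-1}\hat P$. Every $k\times k$ minor of $R$ then has degree at most $\sum_{i\le k}(\mu_i-\lfloor\alpha\rfloor)$. This proves (b). ∎

### Proof of Lemma 2

By Theorem 1, $A$ has a polynomial left inverse $R_0$, and its left kernel has a minimal basis $N$ with row degrees $\nu_l$. The matrix $B=\begin{bmatrix}R_0\\N\end{bmatrix}$ is invertible at every $w\in\mathbb C$.

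The matrix $w^{-\boldsymbol\nu}N$ is polynomial in $u$ and has full row rank at every $u\in\mathbb C$. Let $Y$ be a right inverse over $\mathbb C[u]$, and put $V=[\,Aw^{-\mathbf a}\ \ Y\,]$. Then $BV=Z(F)$ with $F=w^{\mathbf a}R_0Y$. Since $\det Z(F)=1$, the determinant of $V$ is a nonzero constant.

Given $F'$, we seek a matrix $X$ over $\mathbb C[u]$ that agrees with $V^{-1}$ at $u=0$ and makes $Z(F')X$ polynomial in $w$. Split a column of $X$ into parts $x'$ and $x''$ of sizes $D$ and $p$.

- The lower block requires $\deg_u x''_l\le\nu_l$. This leaves $n$ unknown nonconstant coefficients.
- The upper block requires that $x'_j+(F'x'')_j$ contain no power $w^k$ with $k<a_j$. The conditions with $k<0$ determine the nonconstant part of $x'_j$. Those with $0\le k<a_j$ give $n$ linear equations in the $n$ unknowns.

At $F'=F$, this square system is nonsingular. Indeed, for a homogeneous solution $x$, the vector $Vx=B^{-1}Z(F)x$ is polynomial in $w$ and vanishes at infinity, so $x=0$. Hence $X$ exists for $F'$ near $F$, depends continuously on $F'$, and equals $V^{-1}$ at $F'=F$.

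Put $B'=Z(F')X$. Its determinant equals $\det X$. Being polynomial in both $w$ and $u$, it is constant, and its value at $u=0$ is nonzero. Put $V'=X^{-1}$ and

$$A'=B'^{-1}\begin{bmatrix}I\\0\end{bmatrix}=V'\begin{bmatrix}w^{\mathbf a}\\0\end{bmatrix}.$$

The first expression shows that $A'$ is polynomial. The second bounds its column degrees by $a_j$. Thus $A'$ is a length-$m$ bank represented by $F'$, and $A'\to A$. ∎

### Proof of Lemma 4

Keep $P$ and $U$ from the proof of Lemma 1. Then $R=U^{-1}P$, and $T$ is supported at infinity. We remove its layers one at a time by column operations on $U$.

Before step $c$, the current matrix is a map $\bigoplus\mathcal O(-b_j)\to\bigoplus\mathcal O(r_i)$ with cokernel $T/\ker u^{c-1}$. Initially $b_j=a_j$. The value of this map at infinity has a null space of dimension $t_c$.

Order the columns by decreasing $b_j$, and take the reduced echelon basis of that null space. A basis vector $\gamma$ with pivot $j$ has its other nonzero entries at nonpivot positions $k$ with $b_k\le b_j$. For each pivot, perform

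$$\operatorname{col}_j\leftarrow\operatorname{col}_j+\sum_{k\ne j}\gamma_k\,w^{b_j-b_k}\operatorname{col}_k .$$

The leading coefficients of column $j$ cancel, so $b_j$ can be lowered by one. This enlarges the image by a module of length $t_c$ killed by $u$, which is the whole kernel of $u$ on the cokernel. The new cokernel is therefore $T/\ker u^c$. The step uses at most $t_c(D-t_c)$ multipliers.

Let $L$ be the product of all these operations. Then $UL$ is an isomorphism of bundles, so $P'=(UL)^{-1}P$ is a surjection $\mathcal O^C\to\bigoplus\mathcal O(-b_j)$. The final integers $-b_j$ are nonnegative and sum to $r$. Thus $P'$ has at most $C(r+D)$ coefficients.

Implementing $R=LP'$ as a cascade gives the inequality. The equality in the lemma follows from (2). ∎
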